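# A Combiner of Posterior Samples That Is Asymptotically Bayes-Optimal for Any Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, the optimal Bayes regret of the Bernoulli bandit for every way in which the number of arms $K$ can grow with the horizon $T$. The means are drawn independently from any continuous, positive density on $[0,1]$. Between the known answers for fixed and for infinite $K$ lies a staircase: if $T=K^\alpha$ with $\alpha>2$ not an integer, the optimal regret is $(\lfloor\alpha\rfloor-1+o(1))K$, whatever the density. We also find the shape of each step. We then give one combiner of posterior samples that attains the optimum uniformly in $K$. Thompson sampling does not attain it, since its regret is at least $(\lfloor\alpha\rfloor-o(1))K$. The same combiner is first-order optimal for Gaussian rewards when $K\le T^{1/2-\delta}$. Under the uniform prior, the optimum there is asymptotic to $\frac K2(\ln^2T-4\ln^2K)$.

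**Impact Statement.** Recommendation and screening systems often face many options relative to the number of trials. It has been observed that Thompson sampling should then be made greedier. This paper says by how much, and gives a rule that makes the adjustment without tuning.

## I. Introduction

An agent in a stochastic multi-armed bandit must divide its plays between arms that look good and arms about which little is known. Thompson sampling (TS) [2] does so by drawing one posterior sample per arm and playing the largest.

Pant, Hegde and Srinivas [1] let *virtual helping agents* draw further samples, which a *combiner* reduces to one value per arm. In their experiments with 20 and 200 arms and uniformly drawn means, averaging the samples beats TS. With two Gaussian arms it does not. This raises the question of how much any combiner can gain over TS, and whether one combiner can be right for every number of arms.

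To answer it, one must know the optimal Bayes regret. To our knowledge, its leading term was known only at two extremes. For fixed $K$, Lai [3] showed under regularity conditions that it is an explicit multiple of $\ln^2T$. For infinitely many Bernoulli arms with a uniform prior it is $\sqrt{2T}$, by Berry et al. [4] and Bonald and Proutière [5].

In between, Bayati et al. [6] obtained the order $\min(K,\sqrt T)$ up to logarithmic factors; see also [7]. That precision cannot separate TS from the optimum when $K\ll\sqrt T$. Chan and Hu [8] found a sharp constant for polynomially many arms under a different, frequentist criterion. The Gittins index [9] solves the discounted problem, but not the finite-horizon one. The over-exploration of TS with many arms is discussed in [10], [11].

We find the leading term for all $K$, and a single combiner that attains it. The combiner is a sample version of Weitzman's reservation value [12], with a suitably chosen price. Related indices appear in [13], [14]. Our proofs borrow the running extremum of an index from Weber [15], the amortization of search costs from [16], and Lai's confidence level and change of measure [3].

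Section II states the problem and Section III defines the combiner. Section IV gives the main theorems and their proofs. Section V treats TS, and Section VI concludes.

## II. The Many-Armed Bandit Problem

There are $K\ge2$ arms with means $\mu_i=1-q_i$. The $q_i$ are i.i.d. with a continuous, strictly positive density $p$ on $[0,1]$. Put $p_0=p(0)$.

A *loss* is one minus a reward. The losses of arm $i$ are i.i.d., with law either Bernoulli$(q_i)$ or $\mathcal N(q_i,1)$. A Bernoulli loss of one is a *failure*. We write $\mathrm{kl}(x,z)$ for the Kullback–Leibler divergence between the loss laws with means $x$ and $z$.

Let $k_i$ be the number of plays of arm $i$ in $T$ rounds. Put $q^*=\min_iq_i$ and $\eta_i=\min_{h\ne i}q_h$, and write $\eta=\eta_1$. The Bayes regret of a policy $\pi$ is
$$R(\pi)=\mathbb E\sum_i(q_i-q^*)k_i=\mathbb E\sum_i(q_i-\eta_i)_+k_i. \tag{1}$$
Let $R^*$ be its infimum over all policies that know $K$, $T$ and $p$.

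Throughout, $L=\ln T$, and limits are taken as $T\to\infty$ with $K=K(T)$. The constants in $\lesssim$, and those denoted by $A$, do not depend on $K$ or $T$. The notation $\mathbb E_q$ conditions on the mean loss of an arm.

## III. Combiner C4: Pricing Exploration

Suppose an arm has been played $n$ times. Each of $N=\lceil TL^4\rceil$ agents draws an independent sample $\theta_h$ from the posterior of its mean reward. Combiner C4 returns
$$\theta=\min\Big\{\lambda\ge0:\ \frac1N\sum_{h=1}^N(\theta_h-\lambda)_+\le\frac{c_n}{T}\Big\},\qquad c_n=\max\Big(1,\frac{\sqrt n}{L^2}\Big). \tag{2}$$
Equivalently, $\theta=\max_m (S_m-Nc_n/T)_+/m$, where $S_m$ is the sum of the $m$ largest samples. The combiner uses neither $K$ nor $p$.

> **Algorithm 1: TS-VHA-C4**
>
> **Initialize:** Draw $N$ samples from the prior and combine them with $n=0$. Give this one value to every arm.
>
> **For each** $t=1,\dots,T$:
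> 1. **Select action:** Play the arm with the largest value, breaking ties by the smallest label.
> 2. **Update distribution:** Update that arm's posterior.
> 3. **Sample and combine:** Draw $N$ samples from the new posterior and replace that arm's value by (2).

Unlike in [1], only the value of the played arm is refreshed.

The following heuristic explains the design. The best of $K$ Bernoulli arms has $q^*\approx1/K$. An arm with $f$ early failures beats it with probability about $K^{-(f+1)}$, and then by about $1/K$. Another trial is therefore worth about $T/K^{f+2}$, and it costs one failure. Rule (2) makes this comparison. TS tries the arm again whenever $T/K^{f+1}$ is large, ignoring the size of the gain.

## IV. Regret Analysis

Let $\sigma_j$ be the time of the $j$th failure of a Bernoulli arm drawn from the prior, and let $B(n,f)=\mathbb E[q^f(1-q)^{n-f}]$. Let $X$ be an independent exponential variable with rate $p_0$. For $j\ge1$ and $s\ge0$, define
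$$Z(x)=\frac{s\,p_0\,x^{j+2}}{(j+1)(j+2)B(\sigma_j,j)},\qquad \varphi_j(s)=\mathbb E\min\{1,Z(X)\}.$$
The function $\varphi_j$ increases continuously from $\varphi_j(0)=0$ toward $1$, and it is below $1$ for finite $s$.

**Theorem 1 (Bernoulli bandits).** *We have*
$$\lim_{T\to\infty}\ \sup_{K\ge2}\ \frac{R(\mathrm{C4})}{R^*}=1 .$$
*Moreover, $R^*$ has the following asymptotics.*

*(a) If $\ln K=o(\ln T)$, then*
$$R^*\sim \frac K2\,\mathbb E[p(\eta)\eta(1-\eta)]\ln^2T+\frac{K\ln T}{\ln K}.$$

*(b) If $T/K^{j+1}\to\infty$ and $T/K^{j+2}\to s\in[0,\infty)$ for an integer $j\ge1$, then*
$$R^*\sim\big(j+\varphi_j(s)\big)K .$$

*(c) If $K\sqrt{2p_0/T}\to y\in(0,\infty]$, then*
$$R^*\sim\sqrt{\frac{2T}{p_0}}\Big(1-\frac{1-e^{-y}}{y}\Big).$$

For the uniform prior, the first term in (a) is $\frac{K-1}{2(K+1)}\ln^2T$. Fixed $K$ gives Lai's constant, and $y=\infty$ gives the constant of [4], [5].

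**Theorem 2 (Gaussian bandits).** *If $K\le T^{1/2-\delta}$ for a fixed $\delta>0$, then*
$$R(\mathrm{C4})\sim R^*\sim\frac K2\,\mathbb E[p(\eta)]\,\big(\ln^2T-4\ln^2K\big).$$

Every sequence $K(T)$ has a subsequence of type (a), (b) or (c). Indeed, if none is of type (a), then $K\ge T^\gamma$ for some $\gamma>0$. Pass to a subsequence on which every $T/K^m$ converges in $[0,\infty]$, and take the first $m\ge2$ with a finite limit.

It therefore suffices to prove each formula as an upper bound for C4 and as a lower bound for all policies.

### A. Reduction to a Single Arm

**Definition 1.** The *index* of an arm after $n$ plays is $J_n=1-\theta$, with $\theta$ from (2). Thus C4 plays the smallest index. Put
$$g_n(u)=\mathbb E[(u-q)_+\mid\text{first } n \text{ losses}].$$

**Lemma 1.** *At the cost of changing the regret by $o(1)$, we may assume that for all $n<T$ and $u\in[0,1)$,*
$$J_n>u\ \Rightarrow\ Tg_n(u)\le(1+\tfrac1L)c_n,\qquad J_n\le u\ \Rightarrow\ Tg_n(u)\ge(1-\tfrac1L)c_n. \tag{3}$$
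*We may also assume that the law of $J_n$ has no atom in $[0,1)$.*

*Proof.* Let $J^\pm=\sup\{u\le1:Tg_n(u)\le(1\pm1/L)c_n\}$. Then (3) holds whenever $J_n\in[J^-,J^+]$.

If $J_n$ is outside this interval, then at one endpoint the sum in (2) lies on the opposite side of $Nc_n/T\ge L^4$ from its mean, and that mean differs from $Nc_n/T$ by a fraction at least $1/L$. The summands lie in $[0,1]$, so the multiplicative Chernoff bound gives probability $e^{-\Omega(L^2)}$.

At most $T+1$ indices are computed. Redrawing each until it lies in $[J^-,J^+]$ therefore changes the regret by $o(1)$.

Finally, $J_n=u<1$ forces the sum at $u$ to equal $Nc_n/T>0$. This has probability zero, with or without redrawing. ∎

From now on we condition on the common initial index $J_0$. Since $g_0(u)\sim p_0u^2/2$, (3) gives
$$Tg_0(J_0)\to1,\qquad J_0\sim r:=\sqrt{2/(p_0T)}.$$

**Definition 2.** For each arm, generate in advance its losses and its indices $J_1,\dots,J_{T-1}$. Set $J_T=q$ by convention, and define
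$$M=\max_{0\le n\le T}J_n,\qquad \tau(u)=\min\{n\le T:J_n>u\},$$
with $\min\emptyset=\infty$. Put $M^*=\min_iM_i$ and $M_{-i}=\min_{h\ne i}M_h$.

These objects are i.i.d. across arms. Also $M\ge q$, and $\tau(u)<\infty$ exactly when $M>u$. Some arm other than $i$ always has index at most $M_{-i}$, so
$$k_i\le\tau_i(M_{-i}). \tag{4}$$

**Definition 3.** With $\tau=\tau(u)$, the cost of testing an arm, the loss from wrongly dismissing it, and the time spent on a dismissed arm are
$$C(u)=\mathbb E[(q-u)\tau;\,q>u],\quad D(u)=T\,\mathbb E[(u-q)_+;\,M>u],\quad W(u)=\mathbb E[\tau;\,M>u].$$

**Lemma 2.** *Let $0<u<q<1$, $\Delta=q-u$ and $0<\epsilon\le1/2$. Put*
$$d=\mathrm{kl}(q-\epsilon\Delta,u),\qquad \ell=\ln\big(e+ATL^2\min(d,\omega)\big),$$
*where $A$ is a large constant, $\omega=1$ for Bernoulli losses and $\omega=u^2$ for Gaussian losses. Then*
$$\mathbb P_q(\tau>n)\le e^{-n\,\mathrm{kl}(q-\epsilon\Delta,q)}\qquad\text{for } n\ge\ell/d.$$
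*Consequently,*
$$\mathbb E_q\tau\le1+\frac{\ell}{d}+\frac1{\mathrm{kl}(q-\epsilon\Delta,q)}. \tag{5}$$

*Proof.* See Appendix B. ∎

Taking $\epsilon=1/2$ and using Inequality 1 gives $\mathbb E_q\tau\lesssim L/\Delta^2$ in both models. For Bernoulli losses we also have
$$\mathbb E_q\tau\lesssim \frac{qL}{\Delta^2},\qquad \Delta\,\mathbb E_q\tau\lesssim1+\frac{uL}{\Delta}+\frac{L}{\ln(eq/u)}. \tag{6}$$
The first bound is from Inequality 1. The second follows from the first when $q\le20u$, and from Inequality 2 otherwise.

Now integrate over $q$, using $\tau\le T$ for $\Delta\le T^{-1/2}$. This gives
$$C(u)\lesssim1+uL^2+\frac L{\ln(e/u)}\quad\text{(Bernoulli)},\qquad C(u)\lesssim L^2\quad\text{(Gaussian)}. \tag{7}$$

**Lemma 3.** *The following hold uniformly in $u\in(0,1]$ for large $T$.*

1. *$\mathbb E[c_\tau-1;\tau<T]\lesssim L^{-1/2}$ and $D(u)\le2$.*
2. *$\mathbb P(q\le u<M)\lesssim\sqrt{D(u)/T}$.*
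3. *For Bernoulli losses, $W(u)\lesssim\sqrt T/L^2+\sqrt{TuL}$.*

*Proof.* On $\{\tau<T\}$, (3) and Markov's inequality show that the posterior probability of $q<u-4c_T/T$ is at most $1/2$. On $\{\tau=T\}$ we have $q>u$. Hence, for any $h\ge0$,
$$\mathbb E[h(\tau);\tau<\infty]\le2\,\mathbb E[h(\tau);\ \tau<\infty,\ q\ge u-4c_T/T].$$

For $h(n)=\sqrt n$, the right side is $\lesssim1+\int_{T^{-1/2}}^1\sqrt L\,d\Delta/\Delta\lesssim L^{3/2}$. Since $c_n-1\le\sqrt n/L^2$, the first claim follows. Then (3) gives
$$D(u)=\mathbb E[Tg_\tau(u);\tau<T]\le(1+1/L)\,\mathbb E[c_\tau;\tau<T]\le2.$$

For $h(n)=n$, (6) gives
$$W(u)\lesssim c_T+\int_0^1\min\{T,(u+\Delta)L/\Delta^2\}\,d\Delta\lesssim c_T+\sqrt{TuL}+L^2,$$
which proves part 3.

For part 2, any event $E\subseteq\{q\le u\}$ satisfies $\mathbb E[u-q;E]\ge\mathbb P(E)^2/(2\max p)$. ∎

Since $p$ is bounded below, parts 1 and 2 show that $M$ is stochastically smaller than $q+A/\sqrt T$. Also $M_{-i}\ge\eta_i$. Therefore
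$$\mathbb E(M_{-i}-\eta_i)\le A/\sqrt T,\qquad \mathbb P(M_{-i}>u+A/\sqrt T)\le e^{-(K-1)u\min p}. \tag{8}$$

For the lower bounds, let $\mathcal G_i$ be generated by the policy's randomness and by the means and loss sequences of all arms except $i$. Under any policy, given $\mathcal G_i$, the count $k_i$ is a stopping time for the losses of arm $i$.

### B. Proof of Theorem 1(a) and Theorem 2

Put
$$\Psi(u)=\begin{cases}\frac12p(u)u(1-u)L^2+L/\ln K&\text{(Bernoulli)},\\ \frac12p(u)(L^2-4\ln^2K)&\text{(Gaussian)},\end{cases}$$
and $\bar\Psi=\mathbb E\Psi(\eta)$. The claimed regret is $K\bar\Psi$.

In the two cases $\bar\Psi$ has order $L^2/K+L/\ln K$ and $L^2$ respectively, so $\bar\Psi\to\infty$. Since $\ln K/\ln(e/u)\le1+Ku$, (7) gives
$$C(u)+\Psi(u)\lesssim(1+Ku)\bar\Psi. \tag{9}$$

Fix a small $\xi>0$, and let $S=[\xi/K,\ \min(1/(\xi K),1-\xi)]$. By (8), $K\eta$ and $KM_{-1}$ have bounded second moments. Each of $\eta$ and $M_{-1}$ lies outside $S$ with probability $O(\xi)+o(1)$.

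**Lemma 4.** *Let $u\in S$, $\Delta=q-u$ and $\Delta_0=T^{-1/2+o(1)}$. Fix $\epsilon\in(0,1/4)$. Suppose that, uniformly in $u$ and $q$,*
$$\mathrm{kl}(q-\epsilon\Delta,u)\le d\le\mathrm{kl}\big(q,u-\epsilon\min(\Delta,u)\big),\qquad \ell=\ln\big(T\min(\Delta,u)^2\big)+o(L).$$
*Then, uniformly on $S$,*
$$\int_{u+\Delta_0}^1\frac{\Delta\,\ell}{d}\,p(q)\,dq=(1+O(\epsilon)+o(1))\,\Psi(u).$$

*Proof.* See Appendix C. ∎

**Upper bound.** Call arm $i$ *clear* if $q_i-q^*\le(1+\epsilon)(q_i-M^*)$. A suboptimal clear arm has $M_i\ge q_i>M^*$, so $M_{-i}=M^*$. By (4) and independence, clear arms contribute at most $(1+\epsilon)K\,\mathbb EC(M_{-1})$.

Let $i$ be any other suboptimal arm, and let $b$ be the best arm. Then
$$0\le q_i-q_b\le2Y/\epsilon,\qquad\text{where } Y=(M_{-i}-q_b)_+ .$$
For a fixed pair $(i,b)$, the variable $Y$ is independent of $q_i$. Summing over pairs, these arms contribute $\lesssim K^2T\epsilon^{-2}\mathbb EY^2$.

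Let $M'$ be the minimum of $M_h$ over $h\notin\{i,b\}$, with $M'=1$ if $K=2$. By Lemma 3 and $K\le\sqrt T$,
$$\mathbb EY^2=\frac2T\int_0^1D(u)\,\mathbb P(M'>u)\,du\le\frac4T\,\mathbb EM'\lesssim\frac1{TK}.$$
Thus
$$R(\mathrm{C4})\le(1+\epsilon)K\,\mathbb EC(M_{-1})+O(K/\epsilon^2). \tag{10}$$

For $u\in S$ and $\Delta\ge T^{-1/2}$, the quantities $d$ and $\ell$ of Lemma 2 satisfy the hypotheses of Lemma 4. In the Bernoulli case this uses $u=T^{-o(1)}$ and $\Delta^2\lesssim d\le\Delta^2/(u(1-u))$.

The other terms of (5), and the range $\Delta<T^{-1/2}$, add $O_\epsilon(1+uL)$ to $C(u)$ for Bernoulli losses and $O_\epsilon(L)$ for Gaussian losses. Both are $o(\Psi(u))$. So $C\le(1+O(\epsilon)+o(1))\Psi$ on $S$.

By (9) and Cauchy–Schwarz, the event $M_{-1}\notin S$ adds at most $(O(\sqrt\xi)+o(1))\bar\Psi$. Also $\mathbb E\Psi(M_{-1})\sim\bar\Psi$, because $K\,\mathbb E(M_{-1}-\eta)\to0$ and $p$ is uniformly continuous. Letting $\epsilon,\xi\to0$ in (10) gives $R(\mathrm{C4})\le(1+o(1))K\bar\Psi$.

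**Lower bound.** Relabel the arms at random, so that the policy is symmetric. We may assume $R(\pi)\le KL^3$. Consider arm 1, drop its subscript, and put
$$U=\mathbb E[(\eta-q)_+(T-k)\mid\mathcal G_1].$$
Every play of a suboptimal arm costs at least the gap between the two best arms, so $K\,\mathbb EU\le R(\pi)$. Hence $U\le L^4$ except with probability $1/L$. Fix a realization of $\mathcal G_1$ with $U\le L^4$ and $\eta\in S$.

Take $q=\eta+\Delta$ with $\Delta\ge L/\sqrt T$, and put $w=\epsilon\min(\Delta,\eta)$. Averaging over $[\eta-w,\eta-w/2]$ yields a point $x$ in that interval with
$$\mathbb P_x(k\le T/2)\lesssim L^4/(Tw^2).$$

Either $\mathbb E_qk\ge\epsilon T/2$, or $\mathbb P_q(k\le T/2)\ge1-\epsilon$. In the second case, Inequality 4 gives
$$\mathbb E_qk\ge(1-\epsilon)\,\frac{\ln(T\min(\Delta,\eta)^2)-O_\epsilon(\ln L)}{\mathrm{kl}(q,\eta-w)}.$$
The right side is at most $O(T/L)$, so the bound also holds in the first case.

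By Lemma 4,
$$\mathbb E[(q-\eta)_+k\mid\mathcal G_1]\ge(1-O(\epsilon)-o(1))\Psi(\eta).$$
By (9), the excluded realizations carry a fraction $O(\sqrt\xi)+o(1)$ of $\bar\Psi$. Now (1) gives $R(\pi)\ge(1-o(1))K\bar\Psi$. ∎

### C. Proof of Theorem 1(b) and 1(c): Upper Bounds

Let $f_n$ be the number of failures in the first $n$ plays. For fixed $n$ and $f=f_n$,
$$g_n(u)\sim\frac{p_0\,u^{f+2}}{(f+1)(f+2)B(n,f)}\qquad(u\to0). \tag{11}$$
Note that $B(n,f)$ is strictly decreasing in $n$.

**Lemma 5.** *Let $u=u(T)\le T^{-\gamma}$ for a fixed $\gamma>0$, and let $\sigma\le\sigma_m$ be a stopping time, with $m$ fixed. Suppose that, for almost every loss sequence, (3) forces $\tau(u)=\sigma$ for all large $T$, and $Tg_\sigma(u)\to G$. Then $C(u)\to\mathbb Ef_\sigma$ and $D(u)\to\mathbb EG$.*

*Proof.* By (6), the range $q<\sqrt u$ contributes $O(\sqrt uL^2+1/T)=o(1)$ to $C(u)$. On $q\ge\sqrt u$, (6) shows that $\Delta\,\mathbb E_q\tau$ is bounded.

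For fixed $q$, Lemma 2 gives geometric tails for $\tau$ uniformly in $T$, since $\ell/d$ stays bounded. Hence $\Delta\,\mathbb E_q\tau\to q\,\mathbb E_q\sigma=\mathbb E_qf_\sigma$, by Wald's identity. Dominated convergence proves the first claim.

For the second, $Tg_\tau(u)\le2+2(c_\tau-1)$ on $\{\tau<T\}$. By Lemma 3, these variables are uniformly integrable. ∎

Put $\kappa=\min(K,\sqrt T)$ and $\bar u=AL/\kappa$. In both cases $\kappa$ is at least a fixed positive power of $T$. For large $A$, (8) gives
$$\mathbb P(\max_iM_{-i}>\bar u)\le KT^{-3K/\kappa}\le T^{-2}.$$
This event contributes $o(1)$ to the regret. In this subsection we discard it, and set $C,D,W$ to zero above $\bar u$. By (7) and Lemma 3, $C$ and $D$ are then bounded and $W\lesssim\sqrt T/L^2$.

Let $b$ be the smallest label with $M_b=M^*$. Let $H$ be the smallest label with $M_H=J_0$, or $\infty$ if there is none. Arms after $H$ are never played, and the event $\{i\le H\}$ does not depend on arm $i$.

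By Lemma 1, ties among the $M_i$ below $1$ occur only at $J_0$. So every played arm $i\ne b$ has $M_i>M_{-i}$. Moreover,
$$q_i-q^*\le(q_i-M_{-i})_++(M_{-i}-\eta_i).$$
With (4), this gives
$$
\begin{aligned}
R(\mathrm{C4})\le{}&T\,\mathbb E(q_b-q^*)&&\text{(I)}\\
&+\sum_i\mathbb E[C(M_{-i});\,i\le H]&&\text{(II)}\\
&+\sum_i\mathbb E[(M_{-i}-\eta_i)W(M_{-i});\,i\le H]+o(1).&&\text{(III)}
\end{aligned}
$$

**Case (b).** By (8), Term (III) is $O(K/L^2)$.

For Term (I), suppose the best arm $i$ is not $b$. Then $q_b\le M_{-i}$. Either $M_i>M_{-i}$, or both $q_i$ and $q_b$ are at most $J_0$. The second possibility contributes $\lesssim TJ_0(KJ_0)^2=o(K)$. Hence
$$R(\mathrm{C4})\le K\,\mathbb E[C(M_{-1})+D(M_{-1})]+o(K).$$

Let $Ku\to x>0$, where $\mathbb P(Z(x)=1)=0$. This excludes only countably many $x$. By (11):

- if $f_n<j$, then $Tg_n(u)\to\infty$;
- if $f_n=j$, then $Tg_n(u)$ has a limit that equals $Z(x)$ at $n=\sigma_j$ and is nondecreasing in $n$;
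- if $f_n>j$, then $Tg_n(u)\to0$.

So (3) eventually forces $\tau=\sigma_j$ when $Z(x)<1$, and $\tau=\sigma_{j+1}$ when $Z(x)>1$. Lemma 5 gives
$$C(u)+D(u)\to j+\mathbb P(Z(x)>1)+\mathbb E[Z(x);Z(x)<1]=j+\mathbb E\min\{1,Z(x)\}.$$

By (8), $KM_{-1}$ has the same limit in law as $K\eta$, namely $X$. Skorokhod's representation and bounded convergence now give $R(\mathrm{C4})\le(j+\varphi_j(s)+o(1))K$.

**Case (c).** Take any sequence $u\in[J_0,\bar u]$. For $1\le n<\sigma_1$, (11) gives
$$Tg_n(u)\ge Tg_n(J_0)\to1/B(n,0)>1.$$
On the other hand, $Tg_{\sigma_1}(u)=O(T\bar u^3)\to0$. So $\tau=\sigma_1$ eventually. By Lemmas 5 and 3, uniformly on $[J_0,\bar u]$,
$$C(u)\to1,\qquad D(u)\to0,\qquad \mathbb P(M>u)=\mathbb P(q>u)+o(T^{-1/2}). \tag{12}$$

In particular $\mathbb P(M=J_0)\sim p_0r$. Hence $Q:=\sum_i\mathbb P(i\le H)\lesssim\sqrt T$. Term (II) is at most $(1+o(1))Q$, and Term (III) is $O(Q/L)$.

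The arm finally retained pays back Term (II):
$$T\,\mathbb E(M^*-q_b)\ge Q\,T\,\mathbb E[J_0-q;\,M=J_0]=Q\big(Tg_0(J_0)-D(J_0)\big)=(1-o(1))Q.$$
Therefore
$$R(\mathrm{C4})\le T\,\mathbb E(M^*-q^*)+o(\sqrt T)=T\int_0^1\big[\mathbb P(M>u)^K-\mathbb P(q>u)^K\big]du+o(\sqrt T).$$

On $[J_0,\bar u]$, (12) bounds the integrand by $o(T^{-1/2})\,Ke^{-\Omega(Ku)}$, which contributes $o(\sqrt T)$. Above $\bar u$ the integrand is at most $T^{-2}$. Below $J_0$ it equals $\mathbb P(q^*\le u)$. Finally, $J_0\sim r$ and
$$T\int_0^{r}\mathbb P(q^*\le u)\,du\sim Tr\int_0^1(1-e^{-yz})\,dz, \tag{13}$$
which is the formula in (c). ∎

### D. Proof of Theorem 1(b) and 1(c): Lower Bounds

**Case (b).** Let $q_{(2)}$ be the second smallest $q_i$. Under any policy,
$$\sum_i(q_i-q^*)k_i=\sum_i\big[(q_i-q_{(2)})_+k_i+(\eta_i-q_i)_+(T-k_i)\big].$$
Put $w=K^{-1/2}$. Since $T\,\mathbb P(q_{(2)}>w)\to0$, replacing $q_{(2)}$ by $w$ gives a lower bound on the regret up to $o(1)$.

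Fix an arm and an integer $m$. By optional stopping given $\mathcal G_i$,
$$\mathbb E[(q-w)_+k]\ge\mathbb Ef_{\min(k,m)}-wm,$$
$$\mathbb E[(\eta-q)_+(T-k)]\ge(T-m)\,\mathbb E[g_k(\eta);\,k\le m].$$
So the arm contributes at least
$$\mathbb E\Big[\min\Big\{j+1,\ \min_{n<\sigma_{j+1}}\big(f_n+(T-m)g_n(\eta)\big)\Big\};\ \sigma_{j+1}\le m\Big]-wm.$$

This expression does not depend on the policy. By the three limits listed in Section IV-C, it tends to
$$\mathbb E\big[j+\min\{1,Z(X)\};\ \sigma_{j+1}\le m\big].$$
Letting $m\to\infty$ gives $j+\varphi_j(s)$ per arm.

**Case (c).** Fix $\epsilon\in(0,1)$, and put $r'=(1-\epsilon)r$ and $w=T^{-1/4}$. We claim that for large $T$, every stopping time $k\le T$ of one arm's losses satisfies
$$\mathbb E[(r'-q)_+k]\le\mathbb E[(q-w)_+k]. \tag{14}$$

Choose $m$ with $\mathbb P(\sigma_1\le m)>(1-\epsilon)^2$. Let $\nu$ be the value of $k$ on the sequence with no failures.

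- If $\nu=0$, both sides of (14) vanish.
- If $\nu\ge m$, the left side is at most $Tg_0(r')\to(1-\epsilon)^2$. The right side is at least $\mathbb E[(q-w)_+\min(\sigma_1,m)]\to\mathbb P(\sigma_1\le m)$.
- If $1\le\nu<m$, then $k>m$ requires a failure in the first $m$ plays. The left side is at most $g_0(r')(m+Tmr')\to0$. The right side is at least $\mathbb E(q-w)_+\to\mathbb Eq>0$.

This proves (14).

The function $\rho(q)=q+(r'-q)_+-(q-w)_+$ is nondecreasing. Applying (14) given each $\mathcal G_i$ yields
$$\mathbb E\sum_iq_ik_i\ge\mathbb E\sum_i\rho(q_i)k_i\ge T\,\mathbb E\rho(q^*).$$
Since $T\,\mathbb P(q^*>w)\to0$, it follows that
$$R(\pi)\ge T\int_0^{r'}\mathbb P(q^*\le u)\,du-o(1).$$
Letting $\epsilon\to0$ and using (13) completes the proof of Theorem 1. ∎

## V. Comparison with Thompson Sampling

**Theorem 3.** *Consider Bernoulli losses and TS with the true prior. If $K\to\infty$ and $T/K^{j+1}\to\infty$ for an integer $j\ge0$, then*
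$$R(\mathrm{TS})\ge(j+1-o(1))K.$$

*Proof.* Fix an integer $m$ and $\epsilon>0$, and put $u=\epsilon/K$. Let $P_t$ be the posterior probability of $\{\eta_1>u\}$ before round $t$. Stopping at the first $t$ with $P_t<\epsilon$ shows that
$$\mathbb P\big(\eta_1>u,\ \min_tP_t<\epsilon\big)\le\epsilon.$$
Since $\mathbb P(\eta_1\le u)=O(\epsilon)$, we have $\min_tP_t\ge\epsilon$ with probability $1-O(\epsilon)$.

Call round $t$ *open* if $P_t\ge\epsilon$ and arm 1 has had fewer than $m$ plays and at most $j$ failures. In an open round, the sampled mean loss of arm 1 is below $u$ with probability at least $a_mu^{j+1}$, for some constant $a_m>0$. Independently, all the other samples exceed $u$ with probability $P_t$. So arm 1 is played with probability at least $\epsilon a_mu^{j+1}$.

Arm 1 is played in at most $m$ open rounds. The expected number of open rounds is therefore at most $m/(\epsilon a_mu^{j+1})=o(T)$. Hence $k_1\ge\min(m,\sigma_{j+1})$ with probability $1-O(\epsilon)-o(1)$.

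By (1), symmetry and $\mathbb E\eta\to0$,
$$\liminf R(\mathrm{TS})/K\ge\mathbb E[q\min(m,\sigma_{j+1})]-O(m\epsilon).$$
Let $\epsilon\to0$ and then $m\to\infty$, and use $\mathbb E[q\sigma_{j+1}]=j+1$. ∎

Theorems 1 and 3 give the following comparison, up to factors $1+o(1)$.

| Range | Optimum and C4 | TS, at least |
|---|---|---|
| $K\ll T\ll K^2$ | $\sqrt{2T/p_0}$ | $K$ |
| $K^2\ll T\ll K^3$ | $K$ | $2K$ |
| $K^{j+1}\ll T\ll K^{j+2}$, $j\ge1$ | $jK$ | $(j+1)K$ |

Thus TS is suboptimal at first order throughout case (b), and by an unbounded factor in the first row. This agrees with the empirical finding in [1] that extra exploitation helps when there are many arms.

## VI. Conclusion

We have found the leading term of the optimal Bayes regret for Bernoulli bandits with any number of arms. One combiner in the virtual-agent framework attains it, so no other combiner or policy can improve on C4 at first order.

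The results are asymptotic, and C4 uses the horizon and a correctly specified posterior. We have not minimized the number of agents. The proofs use the samples only through Lemma 1, so they also cover a numerical evaluation of $g_n$ with a small random perturbation of the price. We leave open Gaussian rewards with $K\ge T^{1/2-o(1)}$, priors whose density vanishes at the best possible mean, and the corresponding regret curves for the combiners of [1].

## Appendix A: Inequalities Used in the Regret Analysis

Let $V(z)=z(1-z)$ for Bernoulli losses and $V(z)=1$ for Gaussian losses.

**Inequality 1.** We have $\mathrm{kl}(x,z)=\int_x^z(t-x)\,dt/V(t)$. Hence, with extrema taken between $x$ and $z$,
$$\frac{(x-z)^2}{2\max V}\le\mathrm{kl}(x,z)\le\frac{(x-z)^2}{2\min V}.$$
For $z\le u\le x$, the same formula gives $\mathrm{kl}(x,z)\ge\mathrm{kl}(x,u)+(u-z)^2/2$.

**Inequality 2.** For Bernoulli losses and $0<z\le x<1$,
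$$x\ln(x/z)-x\le\mathrm{kl}(x,z)\le x\ln(x/z),\qquad \mathrm{kl}(x,z)\le(x-z)^2/V(z).$$

**Inequality 3 (Chernoff).** Let $\hat q_n$ be the mean of $n$ losses. Then $\mathbb P_q(\hat q_n\le x)\le e^{-n\,\mathrm{kl}(x,q)}$ for $x\le q$. The same bound holds for $\mathbb P_q(\hat q_n\ge x)$ when $x\ge q$.

**Inequality 4 (Change of measure; see [17]).** For a bounded stopping time $k$ and an event $E$ determined by the first $k$ losses,
$$\mathbb E_q[k]\,\mathrm{kl}(q,x)\ge\mathbb P_q(E)\ln\frac1{\mathbb P_x(E)}-\ln2.$$

## Appendix B: Proof of Lemma 2

Put $x=q-\epsilon\Delta\in(u,1)$. We first show that, for $n\ge1$,
$$\hat q_n\ge x\quad\Longrightarrow\quad g_n(u)\lesssim\sqrt n\,\min(1/n,\omega)\,e^{-nd}. \tag{15}$$
Replacing $p$ by the uniform density changes $g_n$ by a factor at most $\max p/\min p$. So assume the prior is uniform.

*Bernoulli losses.* For $z\le u$, the posterior probability of $[0,z]$ is
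$$\mathbb P(\mathrm{Bin}(n+1,z)\ge f_n+1)\le\mathbb P(\mathrm{Bin}(n,z)\ge nx)\le e^{-nd-n(u-z)^2/2},$$
by Inequalities 3 and 1. Integrating over $z\in[0,u]$ gives (15).

*Gaussian losses.* The posterior has a monotone likelihood ratio in $\hat q_n$, so it suffices to take $\hat q_n=x$. The normalizing constant $\int_0^1e^{-n(z-x)^2/2}dz$ is $\gtrsim n^{-1/2}$. Thus
$$g_n(u)\lesssim\sqrt n\,e^{-nd}\int_0^ute^{-nt^2/2}\,dt,$$
which gives (15).

Now let $\ell/d\le n<T$. Then $1/n\le d$, and $c_n\ge\sqrt n/L^2$. On $\{\hat q_n\ge x\}$, (15) gives
$$Tg_n(u)/c_n\lesssim TL^2\min(d,\omega)\,e^{-\ell}\le1/A.$$
For large $A$, (3) forces $J_n>u$. So $\tau>n$ implies $\hat q_n<x$, and Inequality 3 applies.

For $n\ge T$ the probability is zero, since $J_T=q>u$. Summing over $n$ gives (5). ∎

## Appendix C: Proof of Lemma 4

*Gaussian losses.* Here $d=(1+O(\epsilon))\Delta^2/2$. The range $\Delta>1/L$ contributes $O(L\ln L)$. On the remaining range, $p(q)=(1+o(1))p(u)$. Also
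$$\int_{T^{-1/2}}^1\frac{2\ln(T\min(\Delta,u)^2)}{\Delta}\,d\Delta=\tfrac12\ln^2(Tu^2)+2\ln(Tu^2)\ln\tfrac1u=\tfrac12\big(L^2-4\ln^2\tfrac1u\big).$$
The error in $\ell$ and the changes of endpoints contribute $o(L^2)$. Since $\ln(1/u)=\ln K+O_\xi(1)$, the claim follows.

*Bernoulli losses.* Put $v=u(1-u)$. Then $v=T^{-o(1)}$ and $\ell=\ln(T\Delta^2)+o(L)$.

For $\Delta\le v/L$, Inequality 1 gives $d=(1+O(\epsilon)+o(1))\Delta^2/(2v)$. This range contributes
$$(1+O(\epsilon)+o(1))\,\tfrac12\,p(u)\,vL^2.$$

Inequality 1 also gives $d\gtrsim\Delta^2/(v+\Delta)$ for all $\Delta$. So, for any $\Delta_1\le1$, the range $v/L<\Delta\le\Delta_1$ contributes
$$O\big(Lv\ln(L/v)+L\Delta_1\big)=o(vL^2)+O(L\Delta_1).$$

By passing to subsequences, assume that $K$ is bounded or tends to infinity. If $K$ is bounded, take $\Delta_1=1$. Then $L=o(vL^2)$, and the claim follows.

If $K\to\infty$, take $\Delta_1=1/\ln^2K$, so that $L\Delta_1=o(L/\ln K)$. For $\Delta>\Delta_1$ we have $\Delta\sim q$ and $\ell\sim L$ uniformly. Inequality 2 gives $d=(1+O(\epsilon)+o(1))\,q\ln K$. This last range therefore contributes $(1+O(\epsilon)+o(1))L/\ln K$. ∎
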